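# A Folk Theorem for Mean-Variance Analysis of Log Returns in the Black–Scholes Market

Claude

*Autonomous unpublished manuscript*

Dai, Jin, Kou, and Xu showed that a constant stock fraction is a time-consistent equilibrium for the mean-variance criterion on log returns. We determine how far this policy can be improved under their own definition of equilibrium. We work in the Black–Scholes market with a positive risk premium and no portfolio constraints, and policies may depend on time, wealth, and the stock price. Every affordable log return that is a bounded function of the terminal stock price is the outcome of a locally Lipschitz Markov equilibrium. The same policy works for all values of the preference parameter $\gamma$. Consequently, the supremum of equilibrium values equals the pre-committed value. Measured in excess of the risk-free return, it exceeds the value of the constant policy by a factor strictly between $1$ and $1+\gamma$, and the factor tends to $1+\gamma$ with the horizon. Our policies are unbounded near maturity and waste money off the equilibrium path.

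*Key words:* portfolio choice, log returns, time consistency, folk theorem, pre-commitment

## 1. Introduction

Since Strotz [21], an investor whose preferences change over time has had two standard options. She can commit to the plan that is best today, or she can look for an equilibrium among her successive selves. In mean-variance portfolio choice, the second option is usually thought to carry a substantial cost.

Dai, Jin, Kou, and Xu [7] apply the mean-variance criterion to log returns (the log-MV criterion). In a market with constant parameters, they prove that the stock fraction

$$\pi^0=\frac{\mu-r}{(1+\gamma)\sigma^2}\tag{1}$$

is an equilibrium. They use it to link the model to CRRA utility and to recover $\gamma$ from a target return. They do not claim that it is the only equilibrium. We ask how much better an equilibrium can be in the same market, with $\mu>r$ and no portfolio constraints. Our contribution has three parts.

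(1) Every affordable log return that is a bounded Borel function of the terminal stock price is the outcome of a Markov equilibrium in the sense of [7]. The policy depends on time, wealth, and the stock price, and it is an equilibrium at every state and for every $\gamma$. For step-function payoffs it is a strong equilibrium with respect to constant deviations. See Section 3.

(2) The supremum of equilibrium values equals the pre-committed value at every horizon. The value of (1), in excess of the risk-free return, can always be improved. The sharp bound on the improvement factor over all horizons is $1+\gamma$. See Section 4.1.

(3) Fix a target annual return strictly between the risk-free rate and the maximal growth rate. The variance of the constant policy meeting this target grows linearly with the horizon. In other equilibria it decays exponentially, at the best rate available to any admissible strategy. See Section 4.2.

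### 1.1. Literature Review: General Literature

Sustaining a plan by credible punishments is the idea behind the folk theorems for repeated games; see Fudenberg and Maskin [11]. For a present-biased consumer with an infinite horizon, Krusell and Smith [20] construct a continuum of Markov equilibria, and Bernheim, Ray, and Yeltekin [2] study history-dependent self-punishment. Here the horizon is finite and the policy has no memory, so a deviation can be detected only through current wealth.

We borrow several standard tools. Strategies that lose a surplus with certainty appear in Harrison and Pliska [12]. Digital options solve the goal-reaching problem of Browne [4]. The cheapest payoff with a given distribution is described by Dybvig [9]. The exponent in Section 4.2 is the familiar one for shortfall probabilities; see Hata, Nagai, and Sheu [13] for that problem.

### 1.2. Literature Review: Equilibrium Portfolio Choice

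The continuous-time notion of equilibrium comes from Ekeland and Lazrak [10] and Björk, Khapko, and Murgoci [3]; He and Zhou [16] give a survey. Huang and Zhou [19] and He and Jiang [14] study the stronger requirement that all sufficiently short deviations be unprofitable. Basak and Chabakauri [1] solve the mean-variance problem for terminal wealth, and Hu, Jin, and Zhou [17, 18] obtain existence and uniqueness results for open-loop equilibria. For log returns, open-loop equilibria are studied by Zhang, Chen, Jin, and Li [22] and, with a more general criterion, by Cao, Liang, Wang, and Yu [5].

Multiple equilibria are known for other portfolio criteria. He, Jiang, and Kou [15] find a family for median maximization, with the equilibrium condition imposed at reachable states. Cheng, Liang, Wang, and Xia [6] study multiplicity and optimal equilibria under random risk aversion. We know of no earlier log-MV equilibrium in the Black–Scholes market that improves on (1).

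Section 2 sets up the problem. Section 3 states the folk theorem and constructs the policy, and Section 4 derives the sharp bounds. Section 5 concludes. Proofs are in the Supplement.

## 2. The Log-MV Game

### 2.1. Problem Setting

There is a bond with constant interest rate $r$ and a stock with $dS_t=\mu S_t\,dt+\sigma S_t\,dB_t$, where $\sigma>0$ and $\theta=(\mu-r)/\sigma>0$. The horizon is $T>0$. Let $W_t$ be discounted wealth and $R_t=\ln W_t$. Discounting shifts the criterion by a constant. If $\pi_t$ is the fraction of wealth in the stock, then

$$dR_t=\tfrac12\left[\theta^2-(\sigma\pi_t-\theta)^2\right]dt+\sigma\pi_t\,dB_t.\tag{2}$$

As in [7], a strategy is *admissible* if $\mathbb E\int_t^T|\sigma\pi_s|^2ds<\infty$.

Policies in [7] have the form $\pi(t,R_t,X_t)$, where $X$ is a diffusion whose correlation with $B$ may be any number in $[-1,1]$. We take $X=B$, which amounts to observing the stock price. A *state* is a triple $(t,y,x)\in[0,T)\times\mathbb R^2$, meaning that $R_t=y$ and $B_t=x$. We call a feedback policy admissible if, from every state, (2) has a unique strong solution and the resulting strategy is admissible. The reward is

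$$J(t,y,x;\pi)=\mathbb E_t[R_T]-\frac\gamma2\operatorname{Var}_t[R_T],\qquad\gamma>0,$$

with $J=-\infty$ if $R_T$ is not square integrable.

Let $\xi(t,x)=e^{-\theta x-\theta^2t/2}$ and $\xi_t=\xi(t,B_t)$. Deflated wealth $Z_t=\xi_tW_t$ satisfies

$$dZ_t=Z_t(\sigma\pi_t-\theta)\,dB_t.\tag{3}$$

It is a positive local martingale, so every admissible strategy obeys the budget constraint $\mathbb E[\xi_Te^{R_T}]\le W_0$.

### 2.2. Two Notions of Equilibrium

Given a policy $\hat\pi$, let $\pi^{\varepsilon,v}$ be the strategy that uses $v$ on $[t,t+\varepsilon)$ and the feedback rule $\hat\pi$ afterwards.

**DEFINITION 1.** An admissible feedback policy $\hat\pi$ is an *equilibrium* if, at every state and for every $v\in\mathbb R$,

$$\liminf_{\varepsilon\downarrow0}\frac{J(t,y,x;\hat\pi)-J(t,y,x;\pi^{\varepsilon,v})}{\varepsilon}\ge0.\tag{4}$$

It is a *strong equilibrium* if, at every state and for every $v\in\mathbb R$, the numerator is nonnegative for all sufficiently small $\varepsilon$.

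The first notion is Definition 1 of [7]. The second is that of [14, 19], with constants as the class of deviations.

## 3. Equilibrium Outcomes

### 3.1. A Folk Theorem

A *step function* is a function that is constant on each of finitely many intervals covering $\mathbb R$.

**THEOREM 1.** *Consider the market of Section 2.1. Let $\varphi$ be a bounded Borel function with $\mathbb E[\xi_Te^{\varphi(B_T)}]\le W_0$, and let $\bar\gamma>0$. There is a locally Lipschitz policy $\hat\pi:[0,T)\times\mathbb R^2\to\mathbb R$ with the following properties.*

*(i) The policy is admissible, and from the initial state it yields $R_T=\varphi(B_T)$. From every state, both $\hat\pi$ and its perturbations $\pi^{\varepsilon,v}$ by bounded progressively measurable processes $v$ are admissible and give $R_T$ finite moments of all orders.*

*(ii) For every $\gamma>0$, it is an equilibrium. Moreover, (4) holds for every bounded progressively measurable $v$.*

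*(iii) If $\varphi$ is a step function, then it is a strong equilibrium for every $\gamma>0$.*

*(iv) Let $\gamma\le\bar\gamma$. At any state from which $\varphi(B_T)$ is affordable, and hence along the equilibrium path, no admissible deviation on an interval $[t,s)$ with $s<T$ increases $J$.*

Part (i) shows that deviations are not deterred by making them inadmissible or by giving them infinite variance. In part (iv), the deviation need be neither short nor bounded. Since (ii) holds for all $\gamma$ at once, it also covers the time-dependent parameter $\gamma_t$ allowed in [7].

The construction uses a special feature of the logarithm. For $A>0$, the function $w\mapsto\ln w-A\xi_Tw$ takes each value below its maximum at exactly two points. Suppose that, for each terminal stock price, future selves always finish at one of two such points. The expected log return is then an affine function of the cost of the payoff, and a self-financing deviation cannot change it. Only the second moment remains at stake, and all selves agree on how to minimize it.

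One such arrangement covers a bounded range of deflated wealth, which we call a *layer*. We stack infinitely many layers below the desired payoff.

### 3.2. Construction of the Policy

Put $H=\sup|\varphi|$, $N_0=0$, and, for $n\ge1$,

$$M_1=\max\{9,\ e^{2H+\theta^2T},\ \bar\gamma H^2\},\qquad M_{n+1}=M_n^5,\qquad A_n=M_n^3,\qquad N_n=\frac{\ln M_n}{2\theta}.$$

Let $I_n=[-N_n,N_n]$. We define a decreasing family of payoffs $(\varphi_a)_{a\ge0}$ with $\varphi_0=\varphi$, and we write

$$c_a(x)=\xi(T,x)e^{\varphi_a(x)},\qquad P_a(t,x)=\mathbb E[c_a(B_T)\mid B_t=x].$$

**The layers.** Given $\varphi_{n-1}$, let $\Lambda_n=\{x\in I_n:c_{n-1}(x)\ge1/M_n\}$. On $\Lambda_n$, define the drop $D_n>0$ and the midpoint $b_n$ by

$$\frac{D_n}{1-e^{-D_n}}=A_nc_{n-1},\qquad b_n=\varphi_{n-1}-\frac{D_n}2.\tag{5}$$

Set $\varphi_n=\varphi_{n-1}-D_n\mathbf 1_{\Lambda_n}$.

**Inside a layer.** Points with higher midpoints are lowered first. For $x,x'\in\Lambda_n$, write $x'\preceq x$ if $b_n(x')>b_n(x)$, or if $b_n(x')=b_n(x)$ and $x'\le x$. With $|\cdot|$ denoting Lebesgue measure, set

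$$\rho_n(x)=\frac{|\{x'\in\Lambda_n:x'\preceq x\}|}{|\Lambda_n|},\qquad
\varphi_a=\varphi_{n-1}-D_n\mathbf 1_{\Lambda_n\cap\{\rho_n\le a-n+1\}}\quad(n-1<a<n).$$

**The policy.** We show in Supplement A.1 that $P_a(t,x)$ decreases continuously and strictly to zero as $a$ increases. For $0<z\le P_0(t,x)$, let $a(t,x,z)$ solve $P_a(t,x)=z$. For larger $z$, let $a(t,x,z)=0$. Define

$$\Gamma(t,x,z)=\partial_xP_a(t,x)\big|_{a=a(t,x,z)}+\frac{(z-P_0(t,x))^+}{\sqrt{T-t}},$$

$$\hat\pi(t,y,x)=\frac1\sigma\left(\theta+\frac{\Gamma(t,x,z)}{z}\right),\qquad z=\xi(t,x)e^y.\tag{6}$$

The investor thus replicates the highest payoff in the family that she can afford. Any surplus over the price of $\varphi_0$ is gambled away. If the budget constraint in Theorem 1 holds with equality, there is no surplus on the equilibrium path, and she simply follows the delta hedge of $e^{\varphi(B_T)}$.

### 3.3. Implications for Preference Recovery

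**COROLLARY 1.** *Let $R_T$ be the square-integrable outcome of any admissible strategy, possibly path dependent. There is a sequence of policies, each a strong equilibrium for all $\gamma>0$, whose outcomes from the same initial wealth converge to $R_T$ in distribution, in mean value, and in variance.*

The equilibrium property alone therefore places no restriction on $\gamma$, given an outcome covered by Theorem 1. The one-to-one relation between $\gamma$ and the target return in [7, Section 3.2] is valid for policy (1), but it depends on selecting that equilibrium.

## 4. How Far the Constant Policy Can Be Improved

In this section $W_0=1$, so $R_T$ is the log return in excess of $rT$.

### 4.1. The Best Equilibrium Value

Let $V^{\rm pre}$ be the supremum of $J(0,0,0;\pi)$ over all admissible strategies, and let $V^{\rm eq}$ be the supremum over equilibria. The value of policy (1) is

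$$V^0=\frac{\theta^2T}{2(1+\gamma)}.$$

**THEOREM 2.** *Consider the market of Section 2.1, and let $\gamma>0$.*

*(i) For every $T$, $V^{\rm eq}=V^{\rm pre}$. The supremum over strong equilibria is the same.*

*(ii) For every $T$, $V^0<V^{\rm eq}<(1+\gamma)V^0$.*

*(iii) As $T\to\infty$ with $\theta$ and $\gamma$ fixed,*

$$V^{\rm eq}=\frac{\theta^2T}{2}-(1+o(1))\,\theta\sqrt{T\ln T}.$$

*In particular, $V^{\rm eq}/V^0\to1+\gamma$.*

By part (i), requiring an equilibrium in the sense of Definition 1 does not lower the supremum of the initial reward. By part (iii), a time-consistent investor can approach the maximal growth rate $r+\theta^2/2$, net of the variance penalty, however large her fixed $\gamma$ may be.

### 4.2. The Least Variance for a Target Return

Fix a target annual return $r+\lambda$ with $0<\lambda<\theta^2/2$. When $\gamma$ is calibrated to this target as in [7], policy (1) has variance $(\theta-\sqrt{\theta^2-2\lambda})^2\,T$.

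**PROPOSITION 1.** *Fix $\gamma>0$ and $\lambda\in(0,\theta^2/2)$. Let $v(T)$ be the infimum of $\operatorname{Var}[R_T]$ over strong equilibria with $\mathbb E[R_T]\ge\lambda T$. Then*

$$\lim_{T\to\infty}\frac1T\ln v(T)=-\frac12\left(\theta-\sqrt{2\lambda}\right)^2.$$

*The limit is unchanged if the infimum is taken over all admissible strategies meeting the target.*

Here the target is imposed at time $0$ only.

### 4.3. A Numerical Comparison

Take $r=0.02$, $\mu=0.08$, $\sigma=0.15$, and $\gamma=2.5$, as in the example of [7, Section 3.2], and let $T=30$. Write $\Theta=\theta\sqrt T$, and let $\Phi$ be the standard normal distribution function. The capped log return

$$\min\{B_T/\sqrt T,\,0\}-\ln\left[\Phi(-\Theta)+e^{1/2-\Theta}\Phi(\Theta-1)\right]\tag{7}$$

costs exactly one. By Corollary 1, strong equilibria come arbitrarily close to the second row of Table 1. They have both a higher mean and a lower variance than the constant policy.

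**Table 1. Excess log returns over 30 years**

| | Mean | Variance | Reward |
|---|---|---|---|
| Constant policy (1) | 1.176 | 0.392 | 0.686 |
| Capped return (7), a limit of equilibrium outcomes | 1.332 | 0.341 | 0.906 |

## 5. Conclusion

In the unconstrained Black–Scholes market, Markov equilibria of the log-MV problem approximate everything that commitment can achieve. The value of the constant policy can be improved by a factor approaching $1+\gamma$, and by no more. An argument for selecting that policy therefore needs more than Definition 1, even in its strong form.

The result has limits. Our policies use the stock price and are unbounded near maturity. They fall outside models with bounded positions and outside the uniformly regular classes used in [8, 16]. We do not claim that they are limits of discrete-time equilibria such as those of Desmettre [8]. Below the price of the desired payoff, we verify the equilibrium condition only against bounded deviations.

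We do not know whether $V^{\rm eq}$ is attained, or whether Theorem 2 has an analogue in the incomplete markets of [7].

# Supplement

## A. Proof of Theorem 1

### A.1. Properties of the Layers

**LEMMA 1.** *The construction in Section 3.2 is well defined, and the following hold for $n\ge1$.*

*(a) $|\varphi_a|\le M_n$ for $0\le a\le n-1$, and $c_n\le1/M_n$ on $I_n$.*

*(b) On $\Lambda_n$, we have $D_n\ge M_n^2-1$, $A_nc_n<1$, and $-M_{n+1}\le b_n\le-3M_n$.*

*(c) For $a,a'\in[n-1,n]$,*

$$\varphi_{a'}-\varphi_a=A_n(c_{a'}-c_a).\tag{8}$$

*(d) For $t<T$, the map $a\mapsto P_a(t,x)$ is continuous, is strictly decreasing, and tends to $0$.*

*(e) If $\varphi$ is a step function, there is $C_n$ such that $|\{x\in\Lambda_n:|b_n(x)-\beta|<u\}|\le C_nu$ for all $\beta\in\mathbb R$ and $u>0$.*

*Proof.* The choice of $M_1$ gives $c_0(x)\le M_1^{1/2}e^{\theta|x|}$ for all $x$, and $c_0(x)\ge M_1^{-1/2}$ for $x\le0$. In particular, $c_0\le M_n$ on $I_n$.

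Suppose that $|\varphi_{n-1}|\le M_n$, that $\varphi_{n-1}\le\varphi$, and that $\varphi_{n-1}(x)=\varphi(x)$ for $|x|>N_{n-1}$. These statements hold for $n=1$. Then $\Lambda_n$ contains $[-N_n,-N_{n-1})$, so $|\Lambda_n|>0$. On $\Lambda_n$ we have $M_n^2\le A_nc_{n-1}\le M_n^4$.

The function $D/(1-e^{-D})=D+D/(e^D-1)$ has positive derivative, maps $(0,\infty)$ onto $(1,\infty)$, and lies between $D$ and $D+1$. Thus (5) has a unique solution, and $M_n^2-1\le D_n\le M_n^4$. Hence $|\varphi_n|\le M_n+M_n^4\le M_{n+1}$, and the induction continues.

On $\Lambda_n$ we have $A_nc_n=D_n/(e^{D_n}-1)<1$. On the rest of $I_n$ we have $c_n=c_{n-1}<1/M_n$. Since $\varphi_a$ decreases in $a$, this proves (a). For (b), note also that $b_n\ge\varphi_n$, and that $b_n\le M_n-(M_n^2-1)/2\le-3M_n$ because $M_n\ge9$.

Equation (5) says that $\varphi_{n-1}-\varphi_n=A_n(c_{n-1}-c_n)$. For $a\in[n-1,n]$, each value $\varphi_a(x)$ is either $\varphi_{n-1}(x)$ or $\varphi_n(x)$. This proves (c).

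Under normalized Lebesgue measure on $\Lambda_n$, the $k$th moment of $\rho_n$ is the probability that a specified one of $k+1$ independent points comes last in the total order $\preceq$. This probability is $1/(k+1)$, so $\rho_n$ is uniform on $[0,1]$. For $a,a'\in[n-1,n]$, the set $\{\varphi_a\ne\varphi_{a'}\}$ therefore has measure $|a-a'|\,|\Lambda_n|$. This gives continuity and strict monotonicity in (d). The limit follows from (a) and dominated convergence, since $c_n\le c_0$.

For (e), put $\psi_n=\ln c_n$. We claim that, outside finitely many points, $\psi_n$ is $C^1$ with $|\psi_n'|\ge\theta$. For $n=0$ we have $\psi_0'=-\theta$. If the claim holds for $n-1$, then $\psi_{n-1}$ is piecewise monotone, so $\Lambda_n$ is a finite union of intervals. Off $\Lambda_n$ we have $\psi_n=\psi_{n-1}$. On $\Lambda_n$, the function $D_n$ is piecewise $C^1$, and differentiating $\psi_{n-1}-\psi_n=A_n(c_{n-1}-c_n)$ gives

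$$\psi_n'=-k_n\psi_{n-1}',\qquad k_n=\frac{A_nc_{n-1}-1}{1-A_nc_n}\ge80.$$

This proves the claim. It also gives $|b_n'|=|\theta-(k_n-1)\psi_{n-1}'/2|\ge\theta$ on each of finitely many open intervals that cover $\Lambda_n$ up to finitely many points. Part (e) follows. $\square$

### A.2. Regularity and Proof of Part (i)

**Local Lipschitz continuity.** Fix a compact box in $[0,T)\times\mathbb R\times(0,\infty)$. By Lemma 1(d) and Dini's theorem, there is $n$ such that $P_n(t,x)<z$ throughout the box. For $0\le a<a'\le n$, the function $c_a-c_{a'}$ is nonnegative and vanishes outside $I_n$. Differentiating the heat kernel gives

$$|\partial_xP_a-\partial_xP_{a'}|\le\frac{|x|+N_n}{T-t}\,(P_a-P_{a'}).$$

So $\Gamma$ is Lipschitz in $z$ on $\{z\ge P_n(t,x)\}$, uniformly for $(t,x)$ in the box.

For a point of the box, write $z=P_a(t,x)+e$, where $a=a(t,x,z)$ and $e=(z-P_0(t,x))^+$. For another pair $(t',x')$ in the box, put $z'=P_a(t',x')+e$. Then

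$$\Gamma(t',x',z')=\partial_xP_a(t',x')+e/\sqrt{T-t'}.$$

Since $0<c_a\le c_0$, the derivatives of $P_a$ are bounded on the box uniformly in $a$. Hence both $|z-z'|$ and $|\Gamma(t,x,z)-\Gamma(t',x',z')|$ are at most $C(|t-t'|+|x-x'|)$. Together with the bound in $z$, this shows that $\Gamma$ and $\hat\pi$ are locally Lipschitz.

**The outcome.** Fix a state, and let $z=\xi(t,x)e^y$ and $a=a(t,x,z)$. Under (6), equation (3) becomes $dZ_s=\Gamma(s,B_s,Z_s)\,dB_s$. By Itô's formula, it is solved on $[t,T)$ by

$$Z_s=P_a(s,B_s)+(z-P_0(t,x))^+\exp\left(\int_t^s\frac{dB_u}{\sqrt{T-u}}-\frac12\int_t^s\frac{du}{T-u}\right).\tag{9}$$

The solution is unique because $\Gamma$ is locally Lipschitz. As $s\uparrow T$, the exponential tends to zero almost surely, since the quadratic variation of its exponent diverges. The first term tends to $c_a(B_T)$ by martingale convergence. Thus

$$R_T=\varphi_a(B_T).\tag{10}$$

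At the initial state $a=0$, so $R_T=\varphi(B_T)$.

**Admissibility.** By (9), $Z_s\ge P_a(s,B_s)\ge\xi_se^{-\|\varphi_a\|_\infty}$, so $R_s\ge-\|\varphi_a\|_\infty$. Take expectations in (2) along a localizing sequence. Monotone convergence gives

$$\frac12\,\mathbb E_t\int_t^T(\sigma\hat\pi_s-\theta)^2ds\le y+\frac{\theta^2T}2+\|\varphi_a\|_\infty.\tag{11}$$

**Perturbations.** Use a bounded $v$ until $s=t+\varepsilon<T$. On $[t,s]$, the process $Z$ is a martingale whose positive and negative moments are bounded uniformly in $\varepsilon$. By (10), the outcome is

$$R'=\varphi_{a'}(B_T),\qquad a'=a(s,B_s,Z_s).$$

We have $\{a'>n\}=\{Z_s<P_n(s,B_s)\}$. Lemma 1(a) gives $c_n\le1/M_n+c_0\mathbf 1_{I_n^c}$. By Markov's inequality, for every $q>0$ and $n\ge1$,

$$\mathbb P_t(a'>n)\le\mathbb P_t(Z_s<2/M_n)+M_n\,\mathbb E_t\!\left[c_0(B_T)\mathbf 1_{\{|B_T|>N_n\}}\right]\le C_qM_n^{-q}.$$

The last step uses the bound on $\mathbb E_t[Z_s^{-q}]$ and the inequality $\mathbf 1_{\{|x|>N_n\}}\le(e^{2\theta|x|}/M_n)^{q+1}$. The constant $C_q$ does not depend on $n$ or $\varepsilon$.

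On $\{a'\le n+1\}$ we have $\|\varphi_{a'}\|_\infty\le M_{n+2}=M_n^{25}$. For any $p\ge1$, taking $q=25p+1$ yields

$$\sup_\varepsilon\ \mathbb E_t\|\varphi_{a'}\|_\infty^p\le M_2^p+C_q\sum_{n\ge1}M_n^{-1}<\infty.\tag{12}$$

So $R'$ has all moments. Applying (11) at time $s$ and using (12) shows that the perturbation is admissible. $\square$

### A.3. Proof of Part (iv)

Suppose that $z\ge P_0(t,x)$. By (9), this holds along the equilibrium path. Without a deviation the outcome is $R=\varphi(B_T)$. After any deviation that ends before $T$, (10) gives an outcome $R-\Delta$ with

$$\Delta\in\{0\}\cup[D,\infty),\qquad D=M_1^2-1\ge\max\{8H,\bar\gamma H^2\}.$$

We may assume that $\Delta$ is square integrable. Write $J$ and $J'$ for the rewards without and with the deviation, and let $p=\mathbb P_t(\Delta>0)$.

Suppose that $p\le1/2$. The Cauchy–Schwarz inequality gives $(\mathbb E_t\Delta)^2\le p\,\mathbb E_t\Delta^2$, so $\operatorname{Var}_t\Delta\ge\frac12\mathbb E_t\Delta^2\ge\frac D2\mathbb E_t\Delta$. Also $\operatorname{Cov}_t(R,\Delta)\le2H\,\mathbb E_t\Delta$. Therefore, for every $\gamma>0$,

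$$J'-J=-\mathbb E_t\Delta+\gamma\operatorname{Cov}_t(R,\Delta)-\frac\gamma2\operatorname{Var}_t\Delta\le-\mathbb E_t\Delta\le0.\tag{13}$$

If $p>1/2$ and $\gamma\le\bar\gamma$, then

$$J'-J\le-\mathbb E_t\Delta+\frac\gamma2\operatorname{Var}_tR\le-\frac D2+\frac{\gamma H^2}2\le0.\qquad\square$$

### A.4. Proof of Part (ii)

Fix a state, $\gamma>0$, and a bounded $v$. Keep the notation $z,a,s,a',R',J,J'$, and let $R=\varphi_a(B_T)$. We write $O(\varepsilon^\infty)$ for a quantity that is $O(\varepsilon^k)$ for every $k$.

If $z>P_0(t,x)$, then $\mathbb P_t(R'\ne R)\le\mathbb P_t(Z_s<P_0(s,B_s))\to0$. So (13) gives $J'\le J$ for all small $\varepsilon$. This proves both (ii) and (iii) at such states.

Assume from now on that $z=P_a(t,x)$. Put

$$m=\mathbb E_t[R],\qquad d=\mathbb E_t[R'-R],\qquad U(w)=w-\frac\gamma2(w-m)^2,\qquad Y=Z_s-P_a(s,B_s).$$

The variable $Y$ is the value at time $s$ of a continuous martingale started from zero. Thus $\mathbb E_tY=0$. Its moments are bounded uniformly in $\varepsilon$, and $\mathbb E_t|Y|\to0$. Direct calculation gives

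$$J'-J=\mathbb E_t[U(R')-U(R)]+\frac\gamma2d^2,\tag{14}$$

$$U(w')-U(w)=\left[1+\gamma\left(m-\frac{w+w'}2\right)\right](w'-w).\tag{15}$$

Let $G=\{|B_s-x|\le\delta,\ |Z_s-z|\le\delta\}$, where $\delta\in(0,(T-t)/2)$ is chosen below and $\varepsilon\le\delta$. The Burkholder–Davis–Gundy and Markov inequalities give $\mathbb P_t(G^c)=O(\varepsilon^\infty)$. By (12) and Cauchy–Schwarz, inserting or removing $\mathbf 1_G$ in the expectations below changes them by $O(\varepsilon^\infty)$.

**Case 1: $n-1<a<n$.** Choose $\delta$ so that $P_n(s,B_s)<Z_s<P_{n-1}(s,B_s)$ on $G$. By (8), $\mathbb E_s[R'-R]=A_nY$ on $G$. Since $\mathbb E_tY=0$, we obtain $d=O(\varepsilon^\infty)$.

By the definition of $\rho_n$, there is $\beta$ such that $b_n\ge\beta$ at the points of $\Lambda_n$ already lowered in $\varphi_a$, and $b_n\le\beta$ at the other points of $\Lambda_n$. Within the layer, only points of the first kind can be raised, and only points of the second kind can be lowered. With $L=1+\gamma(m-\beta)$, equation (15) therefore gives, on $G$,

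$$U(R')-U(R)=L(R'-R)-\gamma\,|b_n(B_T)-\beta|\,|R'-R|.$$

The last term is understood to be zero when $B_T\notin\Lambda_n$. By (14),

$$J'-J=-\gamma\,\mathbb E_t[\mathbf 1_GQ]+O(\varepsilon^\infty),\qquad Q=\mathbb E_s\big[|b_n(B_T)-\beta|\,|R'-R|\big]\ge0.\tag{16}$$

**Case 2: $a=n\ge0$.** Set $A_0=0$ and $P_{-1}=+\infty$. Choose $\delta$ so that $P_{n+1}(s,B_s)<Z_s<P_{n-1}(s,B_s)$ on $G$. By (8), $\mathbb E_s[R'-R]=A_nY^+-A_{n+1}Y^-$ on $G$. Since $\mathbb E_tY^+=\mathbb E_tY^-$,

$$d=-\kappa\,\mathbb E_t|Y|+O(\varepsilon^\infty),\qquad\kappa=\frac{A_{n+1}-A_n}2>0.$$

By Lemma 1(a), $|m|\le M_{n+1}$. Lemma 1(b) then gives $m-b_{n+1}\ge2M_{n+1}$ and, if $n\ge1$, also $m-b_n\le2M_{n+1}$.

Put $L=1+2\gamma M_{n+1}$. On $G$, the bracket in (15) is at most $L$ when $R'>R$, and at least $L$ when $R'<R$. Hence $U(R')-U(R)\le L(R'-R)$ on $G$. Using (14) and $\mathbb E_t|Y|\to0$, we obtain, for small $\varepsilon$,

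$$J'-J\le Ld+\frac\gamma2d^2+O(\varepsilon^\infty)\le-\frac{L\kappa}2\,\mathbb E_t|Y|+O(\varepsilon^\infty).\tag{17}$$

Both (16) and (17) imply (4). $\square$

### A.5. Proof of Part (iii)

Let $\varphi$ be a step function and $v$ a constant. It remains to treat Cases 1 and 2 above. Below, $c$ and $C$ are positive constants independent of $\varepsilon$.

In Case 1, let $\ell$ be the Lebesgue measure of $\{\varphi_{a'}\ne\varphi_a\}$. On $G$, the conditional density of $B_T$ at time $s$ lies between two positive constants on $I_n$. So $|Y|\le C\ell$. By Lemma 1(e), $|b_n-\beta|\ge\ell/(2C_n)$ on at least half of $\{\varphi_{a'}\ne\varphi_a\}$. Since $D_n\ge1$, we get $Q\ge c\ell^2$. Thus $Q\ge cY^2$ on $G$, after changing $c$.

In Case 2, $Y$ is bounded on $G$, so $|Y|\ge cY^2$ there. In both cases, (16) or (17) gives

$$J'-J\le-c\,\mathbb E_t[Y^2]+O(\varepsilon^\infty).\tag{18}$$

With $\eta=\sigma v-\theta$, we have $Y=\mathbb E_s[f(B_T)]$, where

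$$f(x')=z\,e^{\eta(x'-x)-\eta^2(T-t)/2}-c_a(x').$$

This function does not depend on $\varepsilon$, and $f(B_T)$ is square integrable. Expand $f(B_T)$ in the orthonormal Hermite polynomials of $(B_T-x)/\sqrt{T-t}$, with coefficients $f_j$. The martingale property of the space-time Hermite polynomials gives

$$\mathbb E_t[Y^2]=\sum_{j\ge0}f_j^2\left(\frac{\varepsilon}{T-t}\right)^j.$$

If every $f_j$ vanishes, then $Y=0$, $a'=a$, and $J'=J$. Otherwise $\mathbb E_t[Y^2]\ge c\,\varepsilon^j$ for some $j$, and (18) gives $J'<J$ for all small $\varepsilon$. $\square$

## B. Proofs of the Remaining Results

### B.1. Proof of Corollary 1

We prove the statement for any square-integrable $R$ with $\mathbb E[\xi_Te^R]\le W_0$. Let $F^{-1}$ be its quantile function, and put $\tilde\varphi(x)=F^{-1}(\Phi(x/\sqrt T))$. Then $\tilde\varphi(B_T)$ has the law of $R$. It is nondecreasing in $B_T$, while $\xi_T$ is decreasing in $B_T$. The Hardy–Littlewood rearrangement inequality therefore gives $\mathbb E[\xi_Te^{\tilde\varphi(B_T)}]\le\mathbb E[\xi_Te^R]\le W_0$.

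Truncate $\tilde\varphi$ to $[-j,j]$ and round it down to a multiple of $1/j$. The result $\varphi^{(j)}$ is monotone and takes finitely many values, so it is a step function. We have $|\varphi^{(j)}|\le|\tilde\varphi|+1$ and $e^{\varphi^{(j)}}\le1+e^{\tilde\varphi}$. By dominated convergence, $\varphi^{(j)}(B_T)\to\tilde\varphi(B_T)$ in $L^2$, and the costs $w_j=\mathbb E[\xi_Te^{\varphi^{(j)}(B_T)}]$ converge to a limit that is at most $W_0$.

Subtract the constant $(\ln(w_j/W_0))^+$, which tends to zero, and apply Theorem 1. $\square$

### B.2. Proof of Theorem 2

Let $\mathcal B=\{R\in L^2:\mathbb E[\xi_Te^R]\le1\}$, and write $J(R)=\mathbb E R-\frac\gamma2\operatorname{Var}R$.

**(i)** The budget constraint gives $V^{\rm eq}\le V^{\rm pre}\le\sup_{\mathcal B}J$. By B.1, strong equilibria approach $J(R)$ for every $R\in\mathcal B$. So all these suprema are equal.

**(ii)** Let $R^0$ be the outcome of (1). It is an increasing affine function of $B_T$, and its cost is one. For a bounded random variable $\chi$ and $\eta\in\mathbb R$, the variable

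$$R^0+\eta\chi-\ln\mathbb E[\xi_Te^{R^0+\eta\chi}]$$

belongs to $\mathcal B$. The derivative of its reward at $\eta=0$ is

$$\mathbb E\left[\chi\left\{1-\gamma(R^0-\mathbb ER^0)-\xi_Te^{R^0}\right\}\right].$$

The expression in braces is negative for large $B_T$, so it is not almost surely zero. Taking $\chi$ to be its sign makes the derivative positive. Hence $V^{\rm eq}>V^0$.

For $R\in\mathcal B$, Jensen's inequality gives $\mathbb ER\le-\mathbb E\ln\xi_T=\theta^2T/2=(1+\gamma)V^0$. Suppose that $J(R_j)\to\theta^2T/2$ for some $R_j\in\mathcal B$. Then $R_j\to\theta^2T/2$ in $L^2$. Fatou's lemma along a subsequence gives $e^{\theta^2T/2}\le1$, a contradiction.

**(iii)** Put $\Theta=\theta\sqrt T$, $N=B_T/\sqrt T$, and $R^*=-\ln\xi_T=\Theta^2/2+\Theta N$. Assume that $\Theta>1$.

For the lower bound, let $b=\sqrt{2\ln\Theta}$ and

$$R=\min\{R^*,\ \Theta^2/2-\Theta b\}=\Theta^2/2-\Theta b-\Theta(N+b)^-.$$

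Then $R\in\mathcal B$. For $u\ge0$ we have $\mathbb P(N<-b-u)\le e^{-u^2/2}/(2\Theta)$. So the first two moments of $(N+b)^-$ are at most $1/\Theta$, and

$$J(R)\ge\frac{\Theta^2}2-\Theta\sqrt{2\ln\Theta}-1-\frac{\gamma\Theta}2.$$

For the upper bound, fix $\alpha\in(0,1)$ and let $b=\alpha\sqrt{2\ln\Theta}$. Suppose that some $R\in\mathcal B$ has $J(R)\ge\Theta^2/2-\Theta b$. Since $\mathbb ER\le\Theta^2/2$, it follows that

$$\mathbb ER\ge\Theta^2/2-\Theta b,\qquad\operatorname{Var}R\le2\Theta b/\gamma.$$

On $\{N\le-b-1\}$ we have $R^*\le\mathbb ER-\Theta$. The budget constraint reads $\mathbb E[e^{R-R^*}]\le1$, so $\mathbb P(R-R^*>\Theta/2)\le e^{-\Theta/2}$. Therefore

$$\operatorname{Var}R\ge\frac{\Theta^2}4\left[\Phi(-b-1)-e^{-\Theta/2}\right]=\Theta^{2-\alpha^2+o(1)}.$$

For large $\Theta$, this contradicts the upper bound on the variance. Thus $V^{\rm eq}\le\Theta^2/2-\alpha\Theta\sqrt{2\ln\Theta}$ for all large $T$. Let $\alpha\uparrow1$ and use $2\ln\Theta\sim\ln T$. $\square$

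### B.3. Proof of Proposition 1

Write $k_*=\theta-\sqrt{2\lambda}$.

For the upper bound, fix $k\in(0,k_*)$. Let $\varphi(x)=\lambda T+1$ for $x>-kT$, and $\varphi(x)=-1$ otherwise. Its cost is at most

$$e^{-1}+e^{\lambda T+1}\,\Phi\big(-(\theta-k)\sqrt T\big).$$

This is below one for large $T$, because $(\theta-k)^2/2>\lambda$. The lower value of $\varphi$ is taken with probability at most $e^{-k^2T/2}$. For large $T$, the mean is therefore at least $\lambda T$, and the variance is at most $(\lambda T+2)^2e^{-k^2T/2}$. By Theorem 1, this payoff is the outcome of a strong equilibrium. Let $k\uparrow k_*$.

For the lower bound, take any $R\in\mathcal B$ with $\mathbb ER\ge\lambda T$, and fix $k\in(k_*,\theta)$. The event $F=\{-kT\le B_T\le-kT+1\}$ has probability $e^{-k^2T/2+o(T)}$. On $F$ we have $\xi_T\ge e^{\theta kT-\theta-\theta^2T/2}$. The budget constraint gives

$$\mathbb P\big(F\cap\{R\ge\lambda T-1\}\big)\le e^{1+\theta-(\lambda+\theta k-\theta^2/2)T}=o(\mathbb P(F)),$$

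because $\lambda>(\theta-k)^2/2$. On the rest of $F$ we have $|R-\mathbb ER|\ge1$. Hence $\operatorname{Var}R\ge e^{-k^2T/2+o(T)}$, uniformly in $R$. Let $k\downarrow k_*$.

The lower bound holds for all admissible strategies and the upper bound is achieved by strong equilibria, so both assertions follow. $\square$
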